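\documentclass[aps,pra,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FL}{\mathcal{F}_{\mathrm{LOCC}}}
\newcommand{\FP}{\mathcal{F}_{\mathrm{PPT}}}

\begin{document}

\title{Parallel repetition for LOCC with full-rank separable inputs\\ and zero--one laws for quantum state merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a parallel repetition theorem for local operations and classical communication (LOCC) on finite-dimensional systems. If the joint input of the players is fully separable and has full rank, the probability of exceeding the single-copy winning rate by a fixed margin is exponentially small in the number of copies. This holds for any number of players, for quantum outputs, and for arbitrary correlations with the referee. The exponent depends on the input and on the dimensions, but not on the number of rounds. Among full-rank inputs, only the separable ones have this property for every game. As a consequence, if the reduced state of two merging parties is separable and has full rank, the fidelity of LOCC state merging either equals one on a single copy or decays exponentially. We also show that for almost all states with nontrivial reference and sender, the asymptotic merging fidelity is zero or one according to the sign of the conditional entropy, with or without free PPT entanglement.
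\end{abstract}
\maketitle

\section{Introduction}

Suppose that Alice, Bob and Charlie hold $n$ copies of a state $\rho=\rho^{ABC}$. In quantum state merging, Bob has to hand his share over to Charlie by local operations and classical communication (LOCC), and the correlations with Alice have to survive the transfer. For pure states the optimal singlet rate is the conditional entropy $S(B|C)=S(\rho^{BC})-S(\rho^{C})$, and no singlets are needed if it is negative \cite{HOW}.

Merging of mixed states was introduced in \cite{SLA}. Streltsov \cite{Streltsov} additionally gave Bob and Charlie free access to states with positive partial transpose (PPT). He found sets of nonzero measure on which the optimal fidelity tends to one and to zero, and asked whether other limits can occur. He also showed that many copies are never easier to merge than one, provided that $\rho$ is PPT (or, for LOCC, separable) between $AB$ and $C$. This bounds the fidelity for $n$ copies by a constant, but does not force it to decay.

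Behind this question lies a more basic one. If LOCC cannot solve one instance of a task perfectly, does it almost surely fail on many independent instances? For classical two-prover games, the analogous statement is the parallel repetition theorem \cite{Raz}. For LOCC it is false in general. Akibue and Kato \cite{AK} found ensembles of Bell states which cannot be identified with certainty, although $n$ independent samples can be identified with probability tending to one.

Upper bounds for many copies are usually obtained by relaxing LOCC to separable or PPT operations. For tasks without inputs the first relaxation is exact, and repetition bounds are known \cite{LW,Conj}. With quantum inputs it can miss the obstruction completely. The domino states \cite{Domino} are distinguished perfectly by a separable measurement, but not by LOCC. The methods which detect this \cite{Domino,KKB,CLMO} show that the error is bounded away from zero. To our knowledge, no general repetition theorem has been available for such tasks.

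In this paper we prove parallel repetition for all finite-dimensional LOCC games in which the input of the players is fully separable and has full rank (Theorem~\ref{thm:rep}). The number of rounds is unrestricted. For every entangled input of full rank the conclusion fails for some game. We derive a zero--one law for LOCC merging whenever $\rho^{BC}$ is separable and has full rank (Theorem~\ref{thm:sep}). One step of the proof also leads to a zero--one law for almost all states in the PPT assisted setting of \cite{Streltsov} (Theorem~\ref{thm:gen}).

\section{LOCC games}

All systems have finite dimension. A game involves a referee, Alice, and $k$ players. Player $a$ receives a system $V_a$ and returns a system $W_a$, and we write $V=V_1\ldots V_k$ and $W=W_1\ldots W_k$. The game is specified by a state $\rho^{AV}$ and an operator $0\le X^{AW}\le\openone$. The players apply an LOCC channel $\Lambda$ from $V$ to $W$. Alice then measures $\{X,\openone-X\}$, and the first outcome is a win. The \emph{value} of the game is
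\begin{equation}
\omega=\sup_{\Lambda}\Tr\left[X\Lambda(\rho^{AV})\right].
\end{equation}
We call the reduced state $\rho^{V}$ the \emph{input}. It is fully separable if it is a mixture of product states of the $k$ players. This condition does not prevent $V$ from being entangled with $A$.

In each round of a protocol, one player applies a local instrument and broadcasts the outcome. We work with finitely many rounds and outcomes. Our bounds do not depend on these numbers, and therefore extend to the closure of this class, which contains all LOCC channels \cite{CLMOW}.

In the \emph{repeated game}, the players receive their parts of $\rho^{\otimes n}$ and apply one joint LOCC channel from $V^{n}$ to $W^{n}$. Alice measures each pair $A_iW_i$, and $N$ denotes the number of wins.

\section{Parallel repetition}

By treating the copies independently, the players win a fraction close to $\omega$. For separable inputs of full rank, a joint strategy does better only with exponentially small probability.

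\begin{thm}\label{thm:rep}
Let $\rho^{V}$ have full rank.

(i) If $\rho^{V}$ is fully separable, there is $c>0$, depending only on $\rho^{V}$ and on the dimensions of the systems $V_a$ and $W_a$, with the following property. For every game with this input, every $n\ge1$, every $0<\varepsilon\le1$ and every LOCC strategy for the repeated game,
\begin{equation}
\Pr\left[N\ge(\omega+\varepsilon)n\right]\le e^{-c\varepsilon^{6}n}.\label{eq:rep}
\end{equation}
If $\rho^{V}$ lies in the interior of the set of fully separable states, $\varepsilon^{6}$ can be replaced by $\varepsilon^{3}$.

(ii) If $\rho^{V}$ is not fully separable, there are a game with this input, an $\varepsilon>0$ and local strategies for which the probability in Eq.~(\ref{eq:rep}) tends to one.
\end{thm}

Part (i) is proved in Appendices \ref{app:tree}--\ref{app:rep}. The difficulty is that an LOCC protocol, conditioned on an unusually good result, is in general only a separable operation. We first take inputs which are product states with classical labels. On a randomly chosen copy, the conditioned protocol is then close to a classical conversation among players who know their labels. We show that this conversation can be reproduced, up to a small error, by players who hold only the quantum states. Finally, we pass to general inputs by mixing in a small fraction of labeled states.

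The first step follows the approach to direct products in classical communication of \cite{BRWY,TW}. The second describes conversations by martingales of posterior distributions \cite{AH}, and subdivides messages as in \cite{Domino,KKB}. The third is related to the anchoring of nonlocal games \cite{BVY}.

To prove part (ii), let $\rho^{AV}$ be a purification with $\dim A=\dim V$, and let $W_a=V_a$. Choose a Hermitian $Z$ with $\Tr[Z\rho^{V}]>0$ and $\Tr[Z\sigma]\le0$ for all fully separable $\sigma$. For small $t>0$,
\begin{equation}
X=\tfrac12\openone+t\,(\rho^{A})^{-1}\otimes Z
\end{equation}
defines a game. A channel $\Lambda$ wins with probability $\frac12+t\Tr[Z\Lambda(\openone)]$, so $\omega\le\frac12$. In the repeated game, the players group the copies in pairs, and each of them exchanges his two systems in every pair. This leaves $A_iW_i$ in the state $\rho^{A}\otimes\rho^{V}$, which wins with probability $\frac12+t\dim A\,\Tr[Z\rho^{V}]>\frac12$. Different pairs are independent, and the law of large numbers completes the proof. In particular, bound entanglement in a full-rank input is enough to break parallel repetition.

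\section{Merging with a separable reduced state}

Merging is an LOCC task for two players in which Charlie returns the whole output. The target $\sigma_t$ is the state $\rho^{ABC}$ with $B$ relabeled as a register of Charlie. As in \cite{Streltsov}, we define
\begin{equation}
\FL(\rho)=\sup_{\Lambda}F\left(\Lambda(\rho),\sigma_t\right),
\end{equation}
where $F(\sigma,\tau)=\|\sqrt{\sigma}\sqrt{\tau}\|_1$. The quantity $\FP$ is defined in the same way, but Bob and Charlie may also share an arbitrary PPT state. The limits of these fidelities for $\rho^{\otimes n}$, when they exist, are denoted by $\FL^{\infty}(\rho)$ and $\FP^{\infty}(\rho)$.

\begin{thm}\label{thm:sep}
Let $\rho^{BC}$ be separable and of full rank. If $\FL(\rho)=1$, then $\FL(\rho^{\otimes n})=1$ for all $n$. Otherwise there is $c>0$ such that
\begin{equation}
\FL(\rho^{\otimes n})\le2e^{-cn}
\end{equation}
for all $n$, and this bound remains valid if Bob and Charlie are given up to $cn$ singlets.
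\end{thm}

The first statement follows by merging each copy separately. For the second, note that the states reachable from one copy form a convex set whose closure does not contain $\sigma_t$. A separating hyperplane, suitably rescaled, gives a game of value $\omega$ with $\Tr[X\sigma_t]=\omega+2\varepsilon$ for some $\varepsilon>0$.

Consider the test $N\ge(\omega+\varepsilon)n$. By Hoeffding's inequality, $\sigma_t^{\otimes n}$ fails it with probability at most $e^{-2\varepsilon^{2}n}$. By Theorem~\ref{thm:rep}, the output of an LOCC protocol passes it with probability at most $e^{-c'n}$ for some $c'>0$. A singlet is bounded above by twice a separable state, so $\ell$ singlets increase this bound by at most a factor $2^{\ell}$. Since the fidelity cannot decrease under the test,
\begin{equation}
F\le2^{\ell/2}e^{-c'n/2}+e^{-\varepsilon^{2}n}.
\end{equation}
This proves the theorem.

Thus, for these states, $\FL^{\infty}$ is zero or one, and a single copy decides which. Only $\rho^{BC}$ is assumed to be separable, so the total state may be distillable between $AB$ and $C$.

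The same argument applies to any target state and any number of players. For example, let $A$ be maximally entangled with $V$. It follows that if a multipartite channel is not a limit of LOCC channels, then the Choi state of its $n$th tensor power has exponentially small fidelity with the Choi state of every LOCC channel.

\section{Local discrimination}

Let $\{p_x,\rho_x\}$ be a finite ensemble whose average is fully separable and has full rank. Identifying $x$ is a game in which Alice holds $x$ and one player returns a guess. If its value satisfies $\omega<1$, Theorem~\ref{thm:rep} with $\varepsilon=1-\omega$ shows that LOCC identifies $n$ independent samples with exponentially small probability.

This covers every uniformly distributed orthonormal basis which LOCC cannot distinguish with arbitrarily small error, since its average is maximally mixed. For the nine domino states $\psi_x$ it is known that $\omega\le1-1.9\times10^{-8}$ \cite{CLMO}. The tensor powers of this basis are therefore product bases on which a separable measurement always succeeds, while the success probability of LOCC tends to zero exponentially.

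Correspondingly, the fully separable state
\begin{equation}
\rho=\frac19\sum_{x=1}^{9}|x\rangle\langle x|^{A}\otimes\psi_x^{BC}\label{eq:domino}
\end{equation}
has $\FL^{\infty}(\rho)=0$. Indeed, merging it would allow Charlie to identify $x$, so $\FL(\rho)<1$. A separable operation merges this state exactly, and hence no relaxation to separable or PPT operations could give this conclusion.

\section{Generic states and bound entanglement}

We now allow $\rho^{BC}$ to be entangled and give the merging parties free PPT states. Call $\rho^{ABC}$ \emph{irreducible} if the only operators $K$ on the support of $\rho^{BC}$ with $[\openone^{A}\otimes K,\rho]=0$ are the multiples of the identity. These are the states whose Koashi--Imoto decomposition \cite{KI} is trivial. The state (\ref{eq:domino}) is not irreducible.

\begin{thm}\label{thm:gen}
Let $\rho$ be irreducible and $0\le r<S(B|C)$. There are $\kappa,c>0$ such that every PPT assisted LOCC protocol using at most $rn$ singlets merges $\rho^{\otimes n}$ with fidelity at most $\kappa e^{-cn}$.
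\end{thm}

The proof is given in Appendix \ref{app:gen}. If $S(B|C)<0$, the LOCC protocol of \cite{HOW} merges a purification of $\rho$, and hence $\rho$ itself, with fidelity tending to one. For irreducible states we thus obtain
\begin{equation}
\FP^{\infty}(\rho)=\FL^{\infty}(\rho)=
\begin{cases}1&\text{if }S(B|C)<0,\\0&\text{if }S(B|C)>0.\end{cases}\label{eq:generic}
\end{equation}

If $A$ and $B$ have dimension at least two, Eq.~(\ref{eq:generic}) covers all states outside a set of Lebesgue measure zero. Among full-rank states, reducibility means that the map $K\mapsto[\openone\otimes K,\rho]$ has a kernel of dimension at least two, which is an algebraic condition. It fails for $\rho=\sum_j|j\rangle\langle j|^{A}\otimes\rho_j$ if $\rho_0$ is diagonal with distinct eigenvalues and $\rho_1$ has no zero entry. Moreover, $S(B|C)$ is real analytic on the full-rank states and nonzero at the maximally mixed state, so its zeros also form a null set.

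Theorem~\ref{thm:gen} has close precedents. Khanian and Winter \cite{KW} showed that, at vanishing error, generic ensembles have the same entanglement assisted redistribution rate as their purifications. For blind compression, where the receiver has no side information, an exponential strong converse was proved by Kuroiwa \cite{Kuroiwa}; see also \cite{Khanian}. The strong converse exponent for merging of pure states was determined in \cite{BCRT}. Theorem~\ref{thm:gen} treats mixed states together with side information, two-way communication and PPT assistance.

\section{Conclusions}

We proved that LOCC games with a fully separable input of full rank obey parallel repetition, uniformly in the number of rounds, and that this property characterizes separability among full-rank inputs. This gives a zero--one law for LOCC merging whenever the reduced state of the merging parties is separable and has full rank. For irreducible states with nonzero conditional entropy, the zero--one law holds also with free PPT states, and these states do not change the limit.

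We do not claim the zero--one law for all states. Theorems \ref{thm:rep} and \ref{thm:sep} do not cover singular inputs or PPT assistance, and Eq.~(\ref{eq:generic}) excludes $S(B|C)=0$. Our exponents depend on the dimensions and have not been optimized. It would be interesting to know whether this dependence can be removed for product inputs.

\appendix

\section{From classical conversations to LOCC}\label{app:tree}

In the appendices, $\kappa$ is a finite constant which may change from line to line. In Appendices \ref{app:tree} and \ref{app:prod} it depends only on the dimensions of the systems $V_1,\ldots,V_k$ and $W_1,\ldots,W_k$. Distances $d$ between distributions are taken in the $\ell_1$ norm.

For each player $a$, fix states $\beta^{a}_{u}$ on $V_a$ and a POVM $\{E^{a}_{y}\}$ on $W_a$, such that each family is a basis of the Hermitian operators. For tuples $u=(u^1,\ldots,u^k)$ and $y=(y^1,\ldots,y^k)$, let $\beta_u$ and $E_y$ be the tensor products. The \emph{statistics} of a channel is the distribution of $(u,y)$ when the label $u$ is uniform, $\beta_u$ is sent through the channel, and $\{E_y\}$ is measured.

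Let $\KK_a$ be the set of probability distributions of the form
\begin{equation}
p(u,y)=\Tr\left[E^{a}_{y}\,\mathcal{E}(\beta^{a}_{u})\right],\label{eq:K}
\end{equation}
where $\mathcal{E}$ is completely positive but not necessarily trace preserving. Their marginals on $u$ form the set $\KK^{0}_a$ of distributions $\Tr[H\beta^{a}_{u}]$ with $H\ge0$. Both sets are compact and convex. With $e^{a}(y)=\Tr E^{a}_{y}/\dim W_a$, we have $\pi\times e^{a}\in\KK_a$ for all $\pi\in\KK^{0}_a$.

Let $\pi^{a}_{*}$ be uniform and $p^{a}_{*}=\pi^{a}_{*}\times e^{a}$. Equation (\ref{eq:K}) is a linear bijection between Hermitian Choi operators and real functions of $(u,y)$, and $p^{a}_{*}$ corresponds to a positive multiple of the identity. Hence there is $b>0$ such that $p^{a}_{*}+\xi\in\KK_a$ whenever $\sum\xi=0$ and $\|\xi\|_1\le b$. By convexity, every distribution $p$ and every $0<\eta\le1$ satisfy
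\begin{equation}
d(p,\KK_a)\le b\eta\;\Rightarrow\;(1-\eta)p+\eta p^{a}_{*}\in\KK_a.\label{eq:noise}
\end{equation}

A \emph{conversation} is a finite rooted tree with branching probabilities and the following data. Every node $v$ carries distributions $\pi^{a}_{v}$ of the labels $u^a$, which are uniform at the root. Every inner node has a speaker. His distribution is the average of those at the children, and the distributions of the other players are passed on unchanged. Every leaf $m$ carries distributions $p^{a}_{m}(u^a,y^a)$ with marginals $\pi^{a}_{m}$. Branches of probability zero are always deleted. If $q_m$ is the probability of the leaf $m$, the \emph{statistics} and the \emph{defect} of the conversation are
\begin{equation}
\sum_m q_m\prod_a p^{a}_{m},\qquad
\gamma=\sum_m q_m\max_a d(p^{a}_{m},\KK_a)^{2}.
\end{equation}
Consider a classical protocol in which the players know their own independent uniform labels, broadcast messages, and finally produce $y^a$ locally. Its posterior distributions given the transcript form a conversation.

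\begin{lem}\label{lem:round}
The statistics of a conversation with defect $\gamma$ is within distance $\kappa\gamma^{1/3}$ of the statistics of an LOCC channel.
\end{lem}

\begin{proof}
First let $\gamma=0$. Each $\pi^{a}_{v}$ is an average of leaf marginals, and thus lies in $\KK^{0}_a$. Let $q^{a}_{v}$ be the product of the branching probabilities on the path to $v$ at the nodes where $a$ speaks. There is a unique operator $H^{a}_{v}\ge0$ with
\begin{equation}
\Tr[H^{a}_{v}\beta^{a}_{u}]=q^{a}_{v}\,\pi^{a}_{v}(u)/\pi^{a}_{*}(u).
\end{equation}
At the root it is the identity. By uniqueness, the operator of the speaker at $v$ is the sum of his operators at the children $v'$, and the other operators do not change.

Let the speaker measure with Kraus operators $(H^{a}_{v'})^{1/2}(H^{a}_{v})^{-1/2}$. Inverses are taken on the support, and the instrument is completed arbitrarily on the kernel. The accumulated Kraus operator of player $a$ at $v$ is then $(H^{a}_{v})^{1/2}$. At a leaf, $q^{a}_{m}p^{a}_{m}/\pi^{a}_{*}$ has the form (\ref{eq:K}) with a completely positive $\mathcal{E}$, and summing over $y$ gives $\mathcal{E}^{\dagger}(\openone)=H^{a}_{m}$. The map
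\[
\sigma\mapsto\mathcal{E}\big((H^{a}_{m})^{-1/2}\sigma(H^{a}_{m})^{-1/2}\big)
\]
is therefore trace preserving on the support of $H^{a}_{m}$. If every player finishes with this map, the statistics is reproduced exactly.

For $\gamma>1$ the claim is trivial, so let $0<\gamma\le1$ and $\eta=\gamma^{1/3}$. By grouping children, we may assume that the tree is binary. Call a distribution of player $a$ admissible if it is within $b\eta$ of $\KK^{0}_a$. All distributions at the root are admissible.

We move down from the root. Suppose that at some node all distributions are admissible, but the distribution $\pi$ of the speaker branches into $\pi_0,\pi_1$ which are not both admissible. Let $\pi'_j$ be the admissible point of the segment $[\pi,\pi_j]$ closest to $\pi_j$. Since
\[
\pi\in[\pi'_0,\pi'_1]\subseteq[\pi_0,\pi_1],
\]
we can branch first to $\pi'_0,\pi'_1$, and from there to copies of the two old subtrees. The total weights of these subtrees are determined by the mean $\pi$, so the statistics and the defect are unchanged. If $\pi'_j=\pi_j$, the new node leads only to the old child $j$, and we continue there. Otherwise we mark the new node and do not proceed below it.

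At a marked node, the distribution of one player has distance exactly $b\eta$ from $\KK^{0}_a$. The squared distance from a convex set is convex, and taking marginals contracts distances. Hence the conditional mean of $\max_a d(p^{a}_{m},\KK_a)^{2}$ below a marked node is at least $(b\eta)^{2}$, and the marked nodes have total probability at most $\gamma/(b\eta)^{2}$. By Markov's inequality, the same bound holds for the leaves with $\max_a d(p^{a}_{m},\KK_a)>b\eta$.

Cut the tree at the marked nodes. There, and at the leaves just mentioned, set $p^{a}=\pi^{a}\times e^{a}$ for all $a$. This changes the statistics by at most $4\gamma/(b\eta)^{2}$. All remaining distributions $\pi^{a}_{v}$ are admissible, so every leaf now satisfies $d(p^{a}_{m},\KK_a)\le b\eta$.

Finally, replace every $\pi^{a}_{v}$ by $(1-\eta)\pi^{a}_{v}+\eta\pi^{a}_{*}$ and every $p^{a}_{m}$ by $(1-\eta)p^{a}_{m}+\eta p^{a}_{*}$. The result is again a conversation, its statistics has moved by at most $2k\eta$, and its defect is zero by Eq.~(\ref{eq:noise}). The total change is at most $(4/b^{2}+2k)\gamma^{1/3}$.
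\end{proof}

\section{Repetition for labeled product inputs}\label{app:prod}

Run an $n$-copy LOCC protocol on $\beta_{U_1}\otimes\cdots\otimes\beta_{U_n}$ with independent uniform labels $U_i$. Measure each output with $\{E_y\}$, and call the outcomes $Y_i$. In this appendix, relative entropies and mutual informations use the natural logarithm.

\begin{lem}\label{lem:prod}
Let $|f(u,y)|\le1$, and let $w$ be the supremum of the mean of $f$ over the statistics of single-copy LOCC channels. For all $n$ and $\mu\ge0$,
\begin{equation}
\EE\,e^{\mu\sum_i f(U_i,Y_i)}\le e^{n(\mu w+\kappa\mu^{3/2})}.\label{eq:mgf}
\end{equation}
\end{lem}

\begin{proof}
By inserting empty messages, we may assume that the order of the speakers is fixed. Let $P$ be the joint distribution of labels, transcript and outcomes. Let $Q$ be the distribution proportional to $Pe^{\mu\sum_i f(U_i,Y_i)}$, and set
\[
\delta=\frac1n D(Q\|P),\qquad\bar f=\frac1n\sum_i\EE_Q f(U_i,Y_i).
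\]
The left-hand side of Eq.~(\ref{eq:mgf}) equals $e^{n(\mu\bar f-\delta)}$. Since $\kappa\mu\delta^{1/3}-\delta\le(\kappa\mu)^{3/2}$, it suffices to prove
\begin{equation}
\bar f\le w+\kappa\delta^{1/3}.\label{eq:goal}
\end{equation}
We may assume $\delta\le1$.

\emph{Choosing what to reveal.} Arrange the variables $U^{a}_{j}$ and $Y^{a}_{j}$ in an array with $n$ columns and $2k$ rows, one input row and one output row per player. For each row $g$, draw a density $s_g$ independently and uniformly from $[\frac14,\frac34]$. Form a set $\Sigma$ of cells by including each cell of row $g$ independently with probability $s_g$. Independently, draw a uniform column $i$. For a set $\JJ$ of rows, let $\Sigma[\JJ]$ agree with $\Sigma$ outside column $i$ and contain in column $i$ exactly the rows in $\JJ$.

Let $G$ be a function on sets of cells, with values in $[0,n\delta]$, which does not decrease when a cell of row $g$ is added. For $g\notin\JJ$ we claim that
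\begin{equation}
\EE\left[G(\Sigma[\JJ\cup\{g\}])-G(\Sigma[\JJ])\right]\le16^{k}\delta.\label{eq:avg}
\end{equation}
Indeed, at fixed densities the derivative of the mean of $G(\Sigma)$ with respect to $s_g$ is
\[
\sum_{j=1}^{n}\EE\left[G(\Sigma\cup\{(g,j)\})-G(\Sigma\setminus\{(g,j)\})\right].
\]
Its average over $s_g$ is at most $2n\delta$. Each difference is nonnegative. The other cells of column $j$ show the pattern $\JJ$ with probability at least $4^{1-2k}$, independently of the remaining columns. This proves Eq.~(\ref{eq:avg}).

For a set $\Sigma$, let $U_\Sigma$ be the labels it contains. Let $M^{\Sigma}$ be the transcript followed by $k$ further messages, in which each player in turn announces his outcomes contained in $\Sigma$. We denote the sender of message $t$ by $a(t)$, and abbreviate
\[
R=U_{\Sigma[\emptyset]},\qquad M=M^{\Sigma[\emptyset]}.
\]

Every branch of an LOCC protocol is a product of local completely positive maps. The probability under $P$ of the labels and of an initial part of $M^{\Sigma}$ is therefore a product with one factor per player, and a message changes only the factor of its sender. Averaging over the labels outside $\Sigma$ preserves this form. Thus $P$ has two properties.

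(a) Given $U_\Sigma$ and the earlier messages, the distribution of $M^{\Sigma}_{t}$ does not depend on the labels of players other than $a(t)$.

(b) Given $R$ and $M$, the pairs $(U^{a}_{i},Y^{a}_{i})$ are independent, and their distributions lie in $\KK_a$.

For (b), note that a local map remains completely positive when states are inserted into its other inputs and positive operators are measured on its other outputs.

\emph{Three estimates.} Below, conditional relative entropies are averaged over the condition according to $Q$, and $\EE$ averages over $\Sigma$ and $i$. By data processing, the functions $D(Q_{U_\Sigma}\|P_{U_\Sigma})$ and $D(Q_{U_\Sigma M^{\Sigma}}\|P_{U_\Sigma M^{\Sigma}})$ are nondecreasing in every row and bounded by $n\delta$. Apply Eq.~(\ref{eq:avg}) repeatedly, adding the input cells of column $i$ to the first function and all cells of column $i$ to the second. The chain rule gives
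\begin{align}
\EE\,D(Q_{U_i|R}\|P_{U_i})&\le\kappa\delta,\label{eq:e1}\\
\EE\,D(Q_{U_iY_i|RM}\|P_{U_iY_i|RM})&\le\kappa\delta.\label{eq:e2}
\end{align}

Next, for each player $a$, consider
\[
G_a(\Sigma)=\sum_{t:\,a(t)=a}D\big(Q_{M^{\Sigma}_{t}|U_\Sigma M^{\Sigma}_{<t}}\big\|P_{M^{\Sigma}_{t}|U_\Sigma M^{\Sigma}_{<t}}\big).
\]
By the chain rule, $0\le G_a\le n\delta$, whatever the number of rounds. If a label $U^{a'}_{j}$ with $a'\ne a$ is added to $\Sigma$, property (a) shows that the second arguments do not change. Hence $G_a$ increases by exactly
\[
\sum_{t:\,a(t)=a}I_Q\big(M^{\Sigma}_{t}:U^{a'}_{j}\,\big|\,U_\Sigma M^{\Sigma}_{<t}\big)\ge0.
\]
Start with $\JJ$ consisting of the input row of $a$, and add the other input rows one at a time. Using Eq.~(\ref{eq:avg}) at each step and summing over $a$, we obtain
\begin{equation}
\EE\sum_t I_Q\big(M_t:U_i\,\big|\,U^{a(t)}_{i}RM_{<t}\big)\le\kappa\delta.\label{eq:e3}
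\end{equation}

\emph{A conversation for one copy.} Fix $\Sigma$, $i$ and a value of $R$. Define a classical protocol with uniform labels $u$ by
\begin{align}
\tilde P(u,m,y)={}&P_{U_i}(u)\prod_t Q\big(m_t\,\big|\,u^{a(t)},R,m_{<t}\big)\nonumber\\
&\times\prod_a P\big(y^{a}\,\big|\,u^{a},R,m\big).
\end{align}
Here $u$ and $y$ are values of $U_i$ and $Y_i$, and undefined conditional distributions are chosen arbitrarily. Let $\zeta$ be the relative entropy of $Q_{U_iMY_i|R}$ with respect to $\tilde P$, at this value of $R$. From now on, $\EE$ also averages over $R$ according to $Q$.

The chain rule splits $\EE\zeta$ into contributions of the labels, the messages and the outcomes. The first two are bounded by Eqs.~(\ref{eq:e1}) and (\ref{eq:e3}). By property (b), the third equals $\EE\,D(Q_{Y_i|U_iRM}\|P_{Y_i|U_iRM})$, which is bounded by Eq.~(\ref{eq:e2}). Thus
\begin{equation}
\EE\zeta\le\kappa\delta.\label{eq:zeta}
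\end{equation}

Let $p^{a}_{m}$ be the leaf distributions of $\tilde P$, and set $z(m)=\max_a d(p^{a}_{m},\KK_a)^{2}\le4$. For every $m$ occurring under $Q$, property (b) gives
\begin{align*}
z(m)\le{}&2\big\|\tilde P_{U_iY_i|m}-Q_{U_iY_i|Rm}\big\|_1^{2}\\
&+2\big\|Q_{U_iY_i|Rm}-P_{U_iY_i|Rm}\big\|_1^{2}.
\end{align*}
Pinsker's inequality, together with Eqs.~(\ref{eq:e2}) and (\ref{eq:zeta}), yields $\EE\sum_m Q(m|R)z(m)\le\kappa\delta$.

Any two distributions satisfy $p\le2q+2(\sqrt p-\sqrt q)^{2}$ pointwise, and $\sum(\sqrt p-\sqrt q)^{2}\le D(q\|p)$. The defect $\gamma=\sum_m\tilde P(m)z(m)$ therefore obeys
\[
\gamma\le2\sum_m Q(m|R)z(m)+8\zeta,
\]
so that $\EE\gamma\le\kappa\delta$. By Pinsker's inequality and Lemma~\ref{lem:round},
\[
\EE_Q[f(U_i,Y_i)\,|\,R]\le w+\sqrt{2\zeta}+\kappa\gamma^{1/3}.
\]
Averaging and using Jensen's inequality proves Eq.~(\ref{eq:goal}).
\end{proof}

\section{Proof of Theorem \ref{thm:rep}(i)}\label{app:rep}

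In this appendix, constants may also depend on $\rho^{V}$. We use unnormalized Choi operators, so that $\Tr[E\Lambda(\sigma)]=\Tr[J_\Lambda(\sigma^{\top}\otimes E)]$. Let $J\ge0$ be the Choi operator of the $n$-copy channel. For an operator $T$ on $VW$, write
\[
\langle T\rangle=\Tr[JT^{\otimes n}].
\]
Trace preservation gives $\langle\sigma^{\top}\otimes\openone\rangle=1$ whenever $\Tr\sigma=1$.

\begin{lem}\label{lem:mid}
If $T>0$ and $-hT\le\Delta\le hT$ with $0\le h<1$, then
\begin{equation}
(1-h^{2})^{n}\langle T\rangle^{2}\le\langle T+\Delta\rangle\langle T-\Delta\rangle.
\end{equation}
\end{lem}

\begin{proof}
Diagonalize $T^{-1/2}\Delta T^{-1/2}$, with eigenvalues $h_x\in[-h,h]$. Let $\nu(x_1,\ldots,x_n)\ge0$ be the diagonal entries of $(T^{1/2})^{\otimes n}J(T^{1/2})^{\otimes n}$ in the product eigenbasis. Then $\langle T\rangle=\sum\nu$ and $\langle T\pm\Delta\rangle=\sum\nu\prod_j(1\pm h_{x_j})$. The claim follows from the Cauchy--Schwarz inequality.
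\end{proof}

Define $T_X$ by $\Tr[J_\Lambda T_X]=\Tr[X\Lambda(\rho)]$ for all single-copy linear maps $\Lambda$, and let $T_0=(\rho^{V})^{\top}\otimes\openone$. Evaluating on completely positive maps shows that $0\le T_X\le T_0$. In the repeated game,
\begin{equation}
\EE(1+\lambda)^{N}=\langle T_0+\lambda T_X\rangle.\label{eq:gen}
\end{equation}

The operators $\beta_u^{\top}\otimes E_y$ form a basis, and $\|T_X\|\le1$. Hence there is $\kappa_0\ge1$, depending only on the dimensions, such that
\[
T_X=\kappa_0\,\EE_u\sum_y f(u,y)\,\beta_u^{\top}\otimes E_y
\]
with $|f|\le1$ and $u$ uniform. In the notation of Lemma~\ref{lem:prod}, $\omega=\kappa_0w$. Let $\bar\beta=\EE_u\beta_u$ and $\bar T=\bar\beta^{\top}\otimes\openone$. For $0\le\mu\le1/\kappa_0$, that lemma gives
\begin{align}
\langle\bar T+\mu T_X\rangle&=\EE\prod_i\left[1+\mu\kappa_0f(U_i,Y_i)\right]\nonumber\\
&\le e^{n(\mu\omega+\kappa\mu^{3/2})}.\label{eq:bar}
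\end{align}

Now let $\sigma$ be fully separable and $0\le\theta\le1$, and expand the tensor power of
\[
T_+=(1-\theta)\,\sigma^{\top}\otimes\openone+\theta(\bar T+\mu T_X).
\]
A factor $\sigma^{\top}\otimes\openone$ amounts to feeding $\sigma$ into one input and discarding the corresponding output. The players can do this themselves, which leaves an LOCC channel on the other copies. Applying Eq.~(\ref{eq:bar}) to each term, and enlarging $\kappa$ in the second line, we find
\begin{align}
\langle T_+\rangle&\le\big(1-\theta+\theta e^{\mu\omega+\kappa\mu^{3/2}}\big)^{n}\nonumber\\
&\le e^{n\theta(\mu\omega+\kappa\mu^{3/2})}.\label{eq:plus}
\end{align}

If $\rho^{V}$ is an interior point of the fully separable states, then $\rho^{V}=(1-\theta)\sigma+\theta\bar\beta$ for some fixed $\theta>0$ and a fully separable $\sigma$. With $\lambda=\theta\mu$ we have $T_+=T_0+\lambda T_X$. For all sufficiently small $\lambda>0$, it follows that
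\begin{equation}
\EE(1+\lambda)^{N}\le e^{n(\lambda\omega+\kappa\lambda^{1+\alpha})}\label{eq:final}
\end{equation}
with $\alpha=1/2$.

In the general case, take $\sigma=\rho^{V}$ and $\lambda=\theta\mu/2$, and set
\[
T=T_0+\lambda T_X,\qquad\Delta=\theta(\bar T-T_0)+\lambda T_X.
\]
Then $T+\Delta=T_+$, while
\[
T-\Delta=\big[\rho^{V}+\theta(\rho^{V}-\bar\beta)\big]^{\top}\otimes\openone
\]
satisfies $\langle T-\Delta\rangle=1$. We have $\|\Delta\|\le2\theta$, and $T\ge T_0>0$ because $\rho^{V}$ has full rank. For small $\theta$, Lemma~\ref{lem:mid} thus applies with $h=\kappa\theta$. Together with Eq.~(\ref{eq:plus}), it gives
\[
\tfrac1n\ln\langle T\rangle\le\lambda\omega+\kappa(\lambda\mu^{1/2}+\theta^{2}).
\]
Choosing $\theta=\mu^{3/2}$, so that $2\lambda=\mu^{5/2}$, we obtain Eq.~(\ref{eq:final}) with $\alpha=1/5$.

Finally, Markov's inequality and $\ln(1+\lambda)\ge\lambda-\lambda^{2}/2$ turn Eq.~(\ref{eq:final}) into
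\[
\Pr[N\ge(\omega+\varepsilon)n]\le e^{-n(\lambda\varepsilon-\kappa\lambda^{1+\alpha})}.
\]
Let $\lambda$ be a sufficiently small constant times $\varepsilon^{1/\alpha}$. The right-hand side is then at most $e^{-c\varepsilon^{1+1/\alpha}n}$, which proves both bounds.

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

Here constants may depend on $\rho$ and $r$. Let $\mathcal{H}$ be the support of $\rho^{BC}$, and let $\varrho>0$ be the restriction of $\rho^{BC}$ to $\mathcal{H}$. Let $\psi^{AA'BC}$ purify $\rho$. Charlie may test whether each output copy lies in $\mathcal{H}$ and replace it by $\varrho$ if it does not, since this cannot lower the fidelity. The protocol, including its resources, then defines a channel on $\mathcal{H}^{\otimes n}$. We use the notation $\langle T\rangle$, $T_X$ and $T_0=\varrho^{\top}\otimes\openone$ for this channel.

Imagine running the protocol on $\psi^{\otimes n}$ and measuring $\{\psi,\openone-\psi\}$ on each final copy. Let $N_e$ count the second outcome. We first show that $N_e$ is proportional to $n$ with high probability, and then that this is visible without access to $A'$.

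\emph{Errors on the purification.} We claim that there are $\delta,c_1>0$ with
\begin{equation}
\Pr[N_e\le\delta n]\le\kappa e^{-c_1n}.\label{eq:pure}
\end{equation}
Choose $\xi>0$ with $r+3\xi\le S(B|C)$, and let $\delta\le\frac12$. If $N_e\le\delta n$, then all copies in some set of $m=n-\lfloor\delta n\rfloor$ positions pass the test. Fix such a set.

Project the initial vector onto the typical subspace of $C^{n}$. This gives a vector $\phi$ of Schmidt rank at most $2^{n(S(\rho^{C})+\xi)}$ between Charlie and the rest. From the test vector $\psi^{\otimes m}$, remove the terms whose squared Schmidt coefficient between $AA'$ and $BC$ exceeds $2^{-m(S(\varrho)-\xi)}$, and call the result $\chi$. By Hoeffding's inequality, these replacements change the passing probability by at most $\kappa e^{-c_2n}$, where $c_2>0$ does not depend on $\delta$.

Let $\Gamma$ transpose all systems held by Charlie. For a PPT assisted LOCC operation $\Lambda$, the map $\Gamma\circ\Lambda\circ\Gamma$ is a channel, so $\Lambda$ does not increase the trace norm of the partial transpose \cite{Rains}. After the replacements, the passing probability is therefore at most
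\[
2^{rn}\big\||\phi\rangle\langle\phi|^{\Gamma}\big\|_1\big\||\chi\rangle\langle\chi|^{\Gamma}\big\|_\infty\le2^{-n(\xi-\delta S(\varrho))}.
\]
There are at most $2^{nh_2(\delta)}$ sets of positions, where $h_2$ is the binary entropy. For small $\delta$, the union bound proves Eq.~(\ref{eq:pure}).

\emph{An observable which detects errors.} Let $\{Z_j\}$ be a basis of the Hermitian operators on $A$, and let $\rho_j=\Tr_A[Z_j\rho]$. For $0<s<1$, define $L=L_{j,s}$ by
\begin{equation}
\rho_j=sL\varrho+(1-s)\varrho L.\label{eq:L}
\end{equation}
Decompose $\rho_j=\sum_\nu\rho_{j,\nu}$ with $\varrho\rho_{j,\nu}\varrho^{-1}=\nu\rho_{j,\nu}$. Then
\[
L_{j,s}=\sum_\nu\frac{\rho_{j,\nu}\varrho^{-1}}{s+(1-s)\nu}.
\]
The coefficients are linearly independent functions of $s$, so the operators $L_{j,s}$ span the same space as the operators $\rho_{j,\nu}\varrho^{-1}$. The commutant of all $L_{j,s}$ and $L_{j,s}^{\dagger}$ is therefore a $*$-algebra which is invariant under $K\mapsto\varrho K\varrho^{-1}$.

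This algebra contains only scalars. Otherwise it would contain a nonscalar $K$ with $\varrho K\varrho^{-1}=\nu K$. If $\nu=1$, then $K$ commutes with $\varrho$. If $\nu\ne1$, then $K$ is nilpotent, and $K^{\dagger}K$ is nonscalar and commutes with $\varrho$. In both cases, Eq.~(\ref{eq:L}) gives a nonscalar operator commuting with every $\rho_j$, which contradicts irreducibility.

For a completely positive map $\mathcal{E}$ on $\mathcal{H}$ with Kraus operators $K_l$, consider
\begin{equation}
\sum_l\Big(s\big\|[L,K_l]\sqrt\varrho\big\|_2^{2}+(1-s)\big\|[L^{\dagger},K_l]\sqrt\varrho\big\|_2^{2}\Big).\label{eq:form}
\end{equation}
Expanding the squares and using Eq.~(\ref{eq:L}), this equals $\Tr[X\mathcal{E}(\rho)]+\Tr\mathcal{E}(Y)$ with
\begin{align*}
X&=\openone\otimes\big[sL^{\dagger}L+(1-s)LL^{\dagger}\big]-Z_j\otimes(L+L^{\dagger}),\\
Y&=sL\varrho L^{\dagger}+(1-s)L^{\dagger}\varrho L.
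\end{align*}
Sum over finitely many pairs $(j,s)$ whose operators $L_{j,s}$ span the space above, and keep the names $X$ and $Y$ for the sums. By adding $(\Tr Y)\openone$ to $X$ and subtracting $(\Tr Y)\varrho$ from $Y$, we may assume $\Tr Y=0$. Since (\ref{eq:form}) vanishes for the identity map, $\Tr[X\rho]=0$.

The summed expression is a positive semidefinite quadratic form in each Kraus operator, and it vanishes only on scalars. It therefore dominates a positive multiple of the form $\Tr[K\varrho K^{\dagger}]-|\Tr K\varrho|^{2}$. Define $T_e$ by $\Tr[J_{\mathcal{E}}T_e]=\Tr[(\openone-\psi)\mathcal{E}(\psi)]$. We have shown that, for some $c_0>0$,
\begin{equation}
T_X+Y^{\top}\otimes\openone\ge c_0T_e.\label{eq:gap}
\end{equation}

\emph{Bounding the fidelity.} For $G>0$, measuring $G$ and applying the Cauchy--Schwarz inequality gives $F(\sigma,\tau)^{2}\le\Tr[\sigma G]\Tr[\tau G^{-1}]$. Take $G=(\openone-tX)^{\otimes n}$ with small $t>0$. Since $\Tr[X\rho]=0$, the fidelity of the protocol satisfies
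\[
F^{2}\le e^{\kappa t^{2}n}\langle T_0-tT_X\rangle.
\]
The operator $T_0-tT_X$ is the midpoint of
\[
T_0-2t(T_X+Y^{\top}\otimes\openone)\quad\text{and}\quad(\varrho+2tY)^{\top}\otimes\openone.
\]
On the second operator, $\langle\cdot\rangle$ equals one. By Eq.~(\ref{eq:gap}), the first lies between $0$ and $T_0-2c_0tT_e$ for small $t$. Lemma~\ref{lem:mid} with $h=\kappa t$, followed by Eq.~(\ref{eq:pure}), now gives
\begin{align*}
F^{4}&\le e^{\kappa t^{2}n}\,\EE(1-2c_0t)^{N_e}\\
&\le e^{\kappa t^{2}n}\left(e^{-2c_0t\delta n}+\kappa e^{-c_1n}\right).
\end{align*}
For a sufficiently small fixed $t$, both terms decay exponentially. This completes the proof.

\end{document}
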